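# Instance-optimal Online Set-valued Classification with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A set-valued classifier with class-specific coverage can be trained from bandit feedback, in which the learner tries one of $K$ labels per instance and hears only whether it was right. We study which label should be tried, and how much larger the resulting sets must be than with full labels. We propose to pull the labels whose membership in the prediction set is most in doubt. The resulting method has exact class-specific coverage in every round for all i.i.d. data. For a well-specified model and every distribution with regular quantiles, we determine the locally minimax excess set size up to logarithmic factors, and show that the method attains it without tuning. The price of bandit feedback is governed by the number of labels that are near their thresholds at the same instance. Consequently, if the posterior probabilities have continuous densities, then for almost every choice of coverage levels **one bit per instance is asymptotically as good as the full label**, up to a constant that does not depend on $K$. Every learner that pulls uniformly needs on the order of $K$ times as many rounds.

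## 1 Introduction

When a wrong decision is costly, as in medical diagnosis, a short list of candidate labels is safer than a single guess. The list is useful if it is reliable for every class and no longer than necessary. Conformal prediction supplies the reliability (Vovk et al., 2005). Sadinle et al. (2019) identified the smallest reliable sets and studied their estimation from labeled data.

Labels are often not observed directly. A physician orders one test and learns whether one suspected cause is present. Wang and Qiao (2024) introduced Bandit Class-specific Conformal Prediction (BCCP) for this setting. They bound its long-run coverage gap and its check-loss regret, and consider two policies: pulling uniformly, and pulling from the estimated posterior. Their experiments compare set sizes with those of a model trained on full labels, but their theory does not bound the excess size. They observe that the policy that guesses better gives slightly worse sets, suggest an exploration–exploitation dilemma as the reason, and leave policy design open.

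This article solves the policy design problem for set size, one distribution at a time. Our contributions are the following.

1. We give a method with exact, distribution-free, class-specific coverage in every round. It needs $\mathcal O(\log T)$ model fits in $T$ rounds.
2. We introduce a functional $\omega$ of the distribution. With a model of log-cardinality $D$, the excess set size of the method is at most $\omega(D/T)$, up to a logarithmic factor and a lower-order term.
3. We prove a matching local lower bound, up to logarithmic factors, against all adaptive policies and all valid learners.
4. We show that for almost all coverage levels the method attains the full-label minimax rate with no logarithmic loss. The uniform policy loses a factor $K^{2/3}$.
5. We show that this rate persists when all but an arbitrarily small fraction of the pulls go to the most probable label. In this sense the dilemma disappears in the limit.

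Section 2 gives background and related work. Section 3 presents the method and the theorems, Section 4 illustrates them, and Section 5 concludes. All proofs are in Appendix A.

## 2 Preliminary

### 2.1 Oracle Prediction Sets

Let $(X,Y)\sim P$ with $Y\in[K]$ and $K\ge2$. Write $\eta_k(x)=\mathbb P(Y=k\mid X=x)$ and $p_k=\mathbb P(Y=k)>0$. Fix levels $\alpha_k\in(0,1)$, and let $\tau_k$ be the $\alpha_k$-quantile of $\eta_k(X)$ given $Y=k$. If there is no atom at these quantiles, the rule
$$\mathcal C^*(x)=\{k:\eta_k(x)\ge\tau_k\}$$
has the least expected size among rules that cover each class $k$ with probability at least $1-\alpha_k$ (Sadinle et al., 2019).

We work on the square-root scale:
$$g_k=\sqrt{\eta_k},\qquad \theta_k=\sqrt{\tau_k},\qquad w_k=1/\theta_k,\qquad d_k(x)=|g_k(x)-\theta_k|.$$
We call $d_k(x)$ the *gap* of label $k$ and $w_k$ its *weight*.

**Definition 2.1.** $P$ is *regular*, with constants $\kappa\ge2$, $\zeta\in(0,1/2]$ and $\rho_k>0$, if for each $k$ we have $0<\tau_k\le1-1/\kappa$ and
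$$\rho_k|J|/\kappa\le\mathbb P(g_k(X)\in J)\le\kappa\rho_k|J|$$
for every interval $J\subseteq[(1-\zeta)\theta_k,(1+\zeta)\theta_k]$ with $\theta_k$ as an endpoint. It is *strongly regular* if this holds for all subintervals of that window.

The interval condition in regularity is the density condition of Sadinle et al. (2019) with exponent one. It concerns each class separately and leaves the joint law of the gaps free.

Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$. We put $p_{\min}=\min_kp_k$ and
$$\Lambda=\sum_k\frac1{\tau_k},\qquad H=\sum_k\rho_kw_k^3,\qquad L=1+\log\frac{\sum_kw_k}{\min_kw_k},\qquad s=1\wedge\min_k\frac{\rho_k\theta_k^3}{p_k}.$$

### 2.2 Bandits and Label Queries

Multi-class classification with bandit feedback goes back to Kakade et al. (2008). For point predictions and lists of fixed length, the leading term of the agnostic sample complexity for finite classes is free of $K$ (Erez et al., 2024, 2026; Erez and Koren, 2025). Hanneke et al. (2026) treat the realizable case. These results concern one marginal objective and the worst distribution. Our problem has $K$ constraints and $K$ unknown thresholds, and its price depends on the distribution.

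Conformal prediction under other kinds of partial feedback is studied by Ge et al. (2024), Yang et al. (2026) and Gollapudi et al. (2026). Closest to our setting, Wang and Qiao (2025) obtain an $\tilde{\mathcal O}(T^{-1/2})$ regret for a hinge surrogate of the set size, with constants polynomial in $K$ and coverage in the long run.

Several of our tools are borrowed. Sampling near a threshold is the principle of uncertainty sampling and of thresholding bandits (Lewis and Gale, 1994; Locatelli et al., 2016; Tao et al., 2019). Allocation inversely proportional to rank appears in best-arm identification (Audibert et al., 2010). Policies computed from regression gaps, and refitting in doubling epochs, come from contextual bandits (Abe and Long, 1999; Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022). The exponent $2/3$ and the use of Assouad's hypercube are familiar from plug-in classification (Audibert and Tsybakov, 2007).

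### 2.3 The Excess Size under Bandit Feedback

We use the protocol of Wang and Qiao (2024). The pairs $(X_t,Y_t)$ are i.i.d. from $P$. In round $t$ the learner sees $X_t$, reports a set $\widehat{\mathcal C}_t(X_t)$, pulls any arm $A_t\in[K]$, and observes $\mathbf 1\{A_t=Y_t\}$.

The learner is *valid* at round $T$ if $\mathbb P(k\in\widehat{\mathcal C}_T(X_T)\mid Y_T=k)\ge1-\alpha_k$ for all $k$. Its *excess size* is
$$\mathrm{Exc}_T=\mathbb E|\widehat{\mathcal C}_T(X_T)|-\mathbb E|\mathcal C^*(X)|.$$

The learner has a finite class $\mathcal F$ of posterior models with $\log|\mathcal F|\le D$, where $D\ge1$. Our size bounds assume $\eta\in\mathcal F$, and our coverage guarantee does not. The upper bounds use $\mathcal F$ only through Lemma A.1, so any fitting method with that guarantee can be substituted.

## 3 Towards the Optimal Policy

### 3.1 Measuring the Labels in Doubt

Suppose that each $g_k(x)$ is known to within $\delta$. Only labels with $d_k(x)\le\delta$ can then be misplaced, and each costs at most about $w_k\delta$ in set size. These labels compete for the single pull available at $x$. Define
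$$W(x,\delta)=\sum_kw_k\mathbf 1\{d_k(x)\le\delta\},\qquad \delta_\gamma(x)=\max\{\delta\ge0:W(x,\delta)\ge\gamma\delta\},$$
and
$$\omega(\varepsilon)=\inf_{\gamma>0}\ \gamma\bigl(\varepsilon+\mathbb E\,\delta_\gamma(X)^2\bigr).\tag{1}$$

The maximum exists and satisfies $W(x,\delta_\gamma(x))=\gamma\delta_\gamma(x)$. One may read $\gamma$ as the price of information and $\delta_\gamma(x)$ as the accuracy worth buying at $x$. The function $\omega$ is nondecreasing, and $\omega(\lambda\varepsilon)\le\lambda\omega(\varepsilon)$ for $\lambda\ge1$.

### 3.2 The Policy, the Likelihood and the Quantile

Given a fitted model $f$ and estimates $\hat\theta_k$, put
$$\hat d_k(x)=|\sqrt{f_k(x)}-\hat\theta_k|,\qquad \hat w_k=1/\hat\theta_k,\qquad \hat V_k(x)=\sum_{i:\,\hat d_i(x)\le\hat d_k(x)}\hat w_i .$$
The *harmonic policy* is the equal mixture of four distributions on the arms:

- the distribution proportional to $\hat w_k/\hat V_k(x)$;
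- the point mass at a label with the smallest $\hat d_k(x)$;
- the distribution proportional to $\hat w_k^2$;
- the uniform distribution.

The first component is the essential one. With equal thresholds, it pulls the $i$-th most doubtful label with probability proportional to $1/i$.

**Algorithm 1: Borderline Bandit Conformal.** The inputs are $\mathcal F$, a policy rule, and $\nu\in(0,1/2]$. The default is the harmonic policy with $\nu=1/4$. Epoch $j=1,2,\dots$ proceeds as follows, with $n_j=2^j$.

1. For $n_j$ rounds, pull from the policy $\pi_j$ built from the previous epoch's $f$ and $\hat\theta$. Pull uniformly if some $\hat\theta_k$ is zero or undefined.
2. Choose $f\in\mathcal F$ to maximize, over those rounds,
$$\sum_t\Bigl[\mathbf 1\{A_t=Y_t\}\log f_{A_t}(X_t)+\mathbf 1\{A_t\ne Y_t\}\log\bigl(1-f_{A_t}(X_t)\bigr)\Bigr].$$
3. For $\lceil\nu n_j\rceil$ further rounds, pull uniformly. Let $S_{k,1},\dots,S_{k,N_k}$ be the scores $\sqrt{f_k(X_t)}$ of the rounds with $A_t=Y_t=k$. Let $\hat\theta_k$ be the $\lceil\alpha_kN_k\rceil$-th smallest of them.
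4. Throughout the next epoch, include $k$ in the set at $x$ if and only if
$$\frac{\#\{i:S_{k,i}<\sqrt{f_k(x)}\}+U\bigl(1+\#\{i:S_{k,i}=\sqrt{f_k(x)}\}\bigr)}{N_k+1}>\alpha_k,$$
where $U$ is a fresh uniform variable on $[0,1]$. During the first epoch, use this rule with $N_k=0$.

Step 2 uses no importance weights, and wrong pulls contribute to it. Step 4 is the smoothed label-conditional rule of Vovk et al. (2005).

**Proposition 3.1.** For every $P$, $\mathcal F$, policy rule, round $T$ and class $k$, Algorithm 1 satisfies
$$\mathbb P(k\in\widehat{\mathcal C}_T(X_T)\mid Y_T=k)=1-\alpha_k.$$

### 3.3 The Excess Size at Each Distribution

**Theorem 3.2.** Let $P$ be regular, let $\eta\in\mathcal F$, and let $T\ge CLK(D+\log(KT))/(\zeta^3s^2p_{\min})$. Then Algorithm 1 with its defaults satisfies
$$\mathrm{Exc}_T\le C\,\omega\Bigl(\frac{LD}T\Bigr)+C\Lambda\,\frac{D+K\log(KT)/s}{T}.$$

The algorithm knows none of $\omega$, $\tau_k$, $p_k$ or the regularity constants.

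For the lower bounds we append to $X$ an independent feature $Z$, uniform on $[0,1]$. This changes neither the oracle sets nor $\omega$. A *neighbor* of $P$ is a law $P'$ of $((X,Z),Y)$ such that:

- it has the same feature distribution and the same priors as $P$;
- it is regular with constants $(2\kappa,c\zeta,\rho_k)$;
- its thresholds satisfy $\theta'_k\in[\theta_k/2,2\theta_k]$.

Its *distance* from $P$ is $\max_k(\|g'_k-g_k\|_\infty+|\theta'_k-\theta_k|)$.

**Theorem 3.3.** Let $P$ be strongly regular, let $D\ge2K$, and let $T\ge CK^2D/(\zeta^3sp_{\min})$. Then $\Lambda D/T\le\omega(D/T)$. Moreover, there is a family of at most $e^D$ neighbors of $P$ with the following properties.

1. For each member $P'$, both $\omega_{P'}(D/T)$ and the total variation distance to $P$ are at most $C\omega(D/T)$.
2. Every bandit learner that is valid at round $T$ under all members has, under some member,
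$$\mathrm{Exc}_T\ge c\,\omega(D/T)/L^2 .$$

The learner in part 2 may know $P$ and the family.

By part 1, Theorem 3.2 gives the same bound, up to constants, at every member of the family. Suppose that both conditions on $T$ hold and that $D\ge K\log(KT)/s$, so the model is large compared with the number of classes. The best achievable excess size on the family then lies between $c\,\omega(D/T)/L^2$ and $CL\,\omega(D/T)$. One algorithm attains this at all such distributions.

### 3.4 When Bandit Feedback Is Free

Call $P$ *separated* if, for all $i\ne k$,
$$\mathbb P\bigl(d_i(X)\le\delta,\ d_k(X)\le\delta\bigr)=o(\delta)\quad\text{as }\delta\to0 .$$
The acceptance regions of two classes may overlap, and their boundaries may cross. The condition only prevents the boundaries from running along each other.

Call a policy rule *$\nu$-borderline* if it has two properties. It gives every arm probability at least $\nu/K$. Whenever $\min_k\hat d_k(x)\le\nu$, it gives some minimizer probability at least $1/4$. The harmonic policy is $1/4$-borderline.

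**Theorem 3.4.** Let $P$ be strongly regular and separated. Fix $D\ge2K$ and let $T\to\infty$.

1. For every $\nu$, Algorithm 1 with a $\nu$-borderline rule and a well-specified model satisfies
$$\limsup_T\ (T/D)^{2/3}\,\mathrm{Exc}_T\le CH^{1/3}.$$
This holds at $P$ and along every sequence of neighbors at distance $\mathcal O(T^{-1/3})$.
2. For each kind of feedback below and all large $T$, there is a family of at most $e^D$ neighbors at distance $\mathcal O(T^{-1/3})$ on which every valid learner has worst-case excess size at least
$$c\Bigl(\sum_k\frac{\rho_kw_k^3}{q_k^2}\Bigr)^{1/3}\Bigl(\frac DT\Bigr)^{2/3}.$$
   - With full labels, $q_k=1$.
   - With uniform pulls, $q_k=1/K$.
   - With pulls drawn from the posterior $\eta(X_t)$ of $P$, $q_k=\tau_k$, provided that $\max_k\eta_k(X)\le1-1/\kappa$ almost surely.

The upper bound for bandit feedback thus meets the lower bound for full labels, within a factor that depends only on $\kappa$. The hypotheses on $P$ hold generically.

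**Corollary 3.5.** Suppose that each $\eta_k(X)$ has a continuous density on $(0,1)$ and no atom at $1$. For Lebesgue-almost every $(\alpha_1,\dots,\alpha_K)$, $P$ is separated and strongly regular with $\kappa=\max\{2,1/(1-\max_k\tau_k)\}$. In particular, the constants in Theorem 3.4 are absolute when all thresholds are at most $1/2$.

The constant in Theorem 3.4 does not depend on $\nu$, so most pulls are free to be used for guessing the label.

**Corollary 3.6.** Consider the following rule. With probability $\nu$, pull uniformly. Otherwise, pull a label with the smallest $\hat d_k(x)$ if that value is at most $\nu$, and pull $\arg\max_kf_k(x)$ if it is not. Under the hypotheses of Theorem 3.4, this rule has exact coverage and attains the bound in part 1. Its expected long-run fraction of correct pulls is at least $\mathbb E\max_k\eta_k(X)-\mathcal O(\nu)$, where the implied constant depends on $P$.

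## 4 Examples

**Separated classes.** The table reads Theorem 3.4 as the number of rounds needed to reach a small excess size, relative to full labels and up to constants.

| Feedback | Relative number of rounds |
|---|---|
| Full labels | $1$ |
| Algorithm 1 | $1$ |
| Uniform pulls, any learner | at least $K$ |
| Posterior pulls, any learner (under the stated proviso) | at least $1/\max_k\tau_k$ |

Pulling from the posterior tries label $k$ with probability only about $\tau_k$ at the instances where its membership is decided. This offers an explanation for the observation of Wang and Qiao (2024) that better guessing did not give smaller sets.

**Coinciding classes.** Split each class of a strongly regular, separated distribution into $m$ classes with equal posteriors and the original level. For large $\gamma$, outside an event of probability $o(1/\gamma)$, we have $\delta_\gamma=mw_k/\gamma$ where $d_k\le mw_k/\gamma$, and $\delta_\gamma=0$ where no such $k$ exists. Hence $\mathbb E\delta_\gamma^2\asymp m^2H/\gamma^3$ and
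$$\omega(\varepsilon)\asymp H^{1/3}(m\varepsilon)^{2/3}\quad\text{as }\varepsilon\to0.$$
With full labels, $H^{1/3}\varepsilon^{2/3}$ remains attainable: use the multinomial likelihood in Lemma A.1 and take $\pi_k\equiv1$ in (A4). By Theorem 3.3, bandit feedback now costs a factor $m$ in rounds, up to logarithms. Some condition such as separation is therefore necessary in Theorem 3.4.

## 5 Conclusion

For set-valued classification, the informative arm is the one whose membership in the set is uncertain. Ranking labels by this uncertainty gives exact class-specific coverage and near-optimal set size at every strongly regular distribution. Bandit feedback is costly to the extent that class boundaries coincide, and generically they do not.

The results have limits. The size bounds need i.i.d. data, a well-specified model and a sample size polynomial in $K$. Optimality is local in the distribution but worst-case over models of a given cardinality, so a particular parametric model may allow faster rates. The non-asymptotic bounds differ by a factor $L^3$. We report no experiments.

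## A Proofs

We write $\mathbb E_X$ for the expectation over a fresh instance and the rule's randomization, with the data held fixed. For a rule $\mathcal C$ with class-specific non-coverage rates $R_k$, let
$$\mathcal E(\mathcal C)=\sum_k\mathbb E_X\Bigl[\,|\eta_k/\tau_k-1|\ \mathbf 1\{k\in\mathcal C\,\triangle\,\mathcal C^*\}\Bigr].$$
The integrand equals $(\mathbf 1\{k\in\mathcal C\}-\mathbf 1\{k\in\mathcal C^*\})(1-\eta_k/\tau_k)$. Therefore
$$\mathcal E(\mathcal C)=\mathbb E_X|\mathcal C|-\mathbb E_X|\mathcal C^*|+\sum_k\frac{p_k}{\tau_k}(R_k-\alpha_k).\tag{A1}$$
It follows that $\mathrm{Exc}_T\ge\mathbb E\,\mathcal E(\widehat{\mathcal C}_T)$ for a valid learner, with equality under exact coverage. Also $\mathcal E\le2\Lambda$ always.

### A.1 Proof of Proposition 3.1

The arms in step 3 are uniform and independent of the data, and $f$ is fitted before step 3. Condition on $f$, on $N_k$ and on $Y_T=k$. The $N_k$ calibration instances and $X_T$ are then i.i.d. from the law of $X$ given $Y=k$. The statistic in step 4 is the randomized rank of one among $N_k+1$ exchangeable scores, so it is uniform on $[0,1]$. ∎

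### A.2 Proof of Theorem 3.2

Consider an epoch with $n$ training rounds, policy $\pi$ and fit $f$. Let $\widehat{\mathcal C}$ and $\hat d_k$ be the rule and the gaps that it produces. Write $h_k=|\sqrt{f_k}-g_k|$ and $r_k=|\hat d_k-d_k|$, and define
$$I=\mathbb E_X\sum_k\pi(k\mid X)h_k^2,\qquad \xi=\sum_kw_kr_k\mathbf 1\{r_k\ge d_k/2\},$$
$$\Phi=\sum_k\phi_k,\qquad \phi_k=\mathbb E_X\bigl[w_kh_k\mathbf 1\{h_k\ge d_k/4\}+w_k^2h_k^2\bigr].$$
Note that $\Phi\le2\Lambda$. Three lemmas relate these quantities. The first is the standard bound for maximum likelihood.

**Lemma A.1.** Given the earlier epochs, $\mathbb P(I>2(D+u)/n)\le e^{-u}$ for all $u\ge0$. In particular, $\mathbb EI\le4D/n$.

*Proof.* For a fixed $f\in\mathcal F$, the Hellinger affinity between the laws of one observation under $f$ and under $\eta$ is at most $1-I(f)/2$. Apply Markov's inequality to the square root of the likelihood ratio. It shows that the likelihood of $f$ reaches that of $\eta$ with probability at most $e^{-nI(f)/2}$. Now take a union bound over $\mathcal F$. ∎

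**Lemma A.2.** Let $P$ be regular, let $\pi\ge\nu/K$, and let $n\ge CK(D+\log(Kn))/(\nu\zeta^3s^2p_{\min})$. On an event $\Omega$ of probability at least $1-3/n$, all $\hat\theta_k$ lie in $[\theta_k/2,2\theta_k]$ and
$$\mathcal E(\widehat{\mathcal C})+\mathbb E_X\xi\le C\Bigl(\Phi+\frac{K\Lambda\log(Kn)}{\nu sn}\Bigr).$$

*Proof.* Let $u_k$ be $2/(N_k+1)$ plus the sup distance between the empirical and true distribution functions of the class-$k$ scores. Given $f$ and $N_k$, that distance exceeds $v$ with probability at most $2e^{-2N_kv^2}$ (Massart, 1990). Combine this with a Chernoff bound for $N_k$ and with Lemma A.1. With probability at least $1-3/n$, for all $k$,
$$I\le\frac{2(D+\log n)}n,\qquad N_k\ge\frac{\nu np_k}{2K},\qquad u_k^2\le\frac{CK\log(Kn)}{\nu np_k}.$$
This is the event $\Omega$. Fix $k$, drop it from the notation, and let $S=\sqrt{f_k(X)}$.

*Bracketing the threshold.* Call $z\in(0,\zeta\theta/4]$ a *bracket* if
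$$\mathbb P(S<\theta+z\mid Y=k)\ge\alpha+u\quad\text{and}\quad\mathbb P(S\le\theta-z\mid Y=k)\le\alpha-u .$$
In that case at least $\alpha N+1$ calibration scores lie below $\theta+z$, and at most $\alpha N-1$ lie at or below $\theta-z$. So $|\hat\theta-\theta|\le z$. Moreover, the label is included when $S\ge\theta+z$ and excluded when $S\le\theta-z$.

By regularity, each of the events $\{\theta\le g<\theta+z/2\}$ and $\{\theta-z/2<g<\theta\}$ has probability at least $\tau\rho z/(4\kappa p)$ given $Y=k$. Each of the events $\{g<\theta+z/2,\ S\ge\theta+z\}$ and $\{g>\theta-z/2,\ S\le\theta-z\}$ implies $h\ge\max(d,z/2)$, and hence $\eta\le2\tau+2h^2$. Thus $z$ is a bracket if
$$\frac{\tau\rho z}{4\kappa}\ge2b(z)+pu,\qquad\text{where }\ b(z)=\mathbb E_X\bigl[(\tau+h^2)\mathbf 1\{h\ge\max(d,z/2)\}\bigr].\tag{A2}$$

At $z_0=\zeta\theta/4$ the left side is at least $\zeta sp/(16\kappa)$, while
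$$b(z_0)\le65\zeta^{-2}\,\mathbb E_Xh^2\le65\zeta^{-2}KI/\nu .$$
The condition on $n$ therefore makes $z_0$ a bracket.

For $z\le z_0$, Markov's inequality and $wz\le1$ give $b(z)\le2\tau\phi/(wz)$. So (A2) holds at $z_1=C\bigl(\sqrt{\phi/(w\rho)}+pu/(\tau\rho)\bigr)$ whenever $z_1\le z_0$. Hence $z=\min(z_0,z_1)$ is a bracket, and
$$w\rho z^2\le C\Bigl(\phi+\frac{pu^2}{s\tau}\Bigr).\tag{A3}$$

*Bounding the losses.* The label is misplaced only if $d\le h+z$, and it then costs $|\eta/\tau-1|\le2wd+w^2d^2$. Where $h\ge z$ we have $d\le2h$, so this part contributes at most $4\phi$. Elsewhere $d\le2z$, so this part contributes at most $Cw\rho z^2$.

Finally, $r\le h+z$ gives
$$wr\mathbf 1\{r\ge d/2\}\le2wh\mathbf 1\{h\ge d/4\}+2wz\mathbf 1\{d\le4z\}.$$
The mean of the right side is at most $2\phi+Cw\rho z^2$. Apply (A3) and sum over $k$. ∎

The next lemma is the reason for the harmonic policy. It also shows that errors in the ranking enter with a coefficient that can be made small.

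**Lemma A.3.** Fix $x$ and $\gamma>0$. Let $\hat d_k,h_k\ge0$ be arbitrary numbers, and define $\xi$ from $\hat d$ as above.

(a) If a set of labels has total weight $V$, and all its members satisfy $\hat d_i\le V/(4\gamma)$, then $V^2\le4\gamma^2\delta_\gamma^2+8\gamma\xi$.

(b) Let $V_k=\sum_{i:\hat d_i\le\hat d_k}w_i$ and $\Gamma\ge32\gamma$. Then
$$\sum_kw_kh_k\mathbf 1\{h_k\ge d_k/4\}\le\Gamma\sum_k\frac{w_k}{V_k}h_k^2+\frac\gamma\Gamma\bigl(\gamma\delta_\gamma^2+4\xi\bigr).$$

*Proof.* (a) Put $\delta=V/(2\gamma)$. If the members with $d_i\le\delta$ weigh at least $V/2=\gamma\delta$, then $\delta\le\delta_\gamma$, so $V\le2\gamma\delta_\gamma$. Otherwise the members with $d_i>\delta$ weigh more than $V/2$. Each of them has $\hat d_i\le\delta/2$, so $r_i\ge d_i/2>\delta/2$. Hence $\xi\ge V\delta/4=V^2/(8\gamma)$.

(b) Let $\beta_k=w_kh_k\mathbf 1\{h_k\ge d_k/4\}-\Gamma w_kh_k^2/V_k$. Then $\beta_k\le w_kV_k/(4\Gamma)$. Also, $\beta_k>0$ forces $d_k\le4h_k<4V_k/\Gamma\le V_k/(8\gamma)$. Split the labels with $\beta_k>0$ into two groups.

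In the first group, $\hat d_k>V_k/(4\gamma)$. Then $r_k\ge V_k/(8\gamma)\ge d_k$, so $\beta_k\le2\gamma w_kr_k/\Gamma$. This group contributes at most $2\gamma\xi/\Gamma$.

In the second group, $\hat d_k\le V_k/(4\gamma)$. Let $k^*$ be a member with the largest $\hat d_k$. The group contributes at most $V_{k^*}^2/(4\Gamma)$. Part (a), applied to $\{i:\hat d_i\le\hat d_{k^*}\}$, bounds this by $(\gamma^2\delta_\gamma^2+2\gamma\xi)/\Gamma$. ∎

*Proof of the theorem.* Index the quantities above by the epoch, and let
$$\psi_j=\omega(LD/n_j)+\Lambda\bigl(D+K\log(Kn_j)/s\bigr)/n_j,\qquad y_j=\mathbb E\Phi_j/\psi_j .$$
Note that $\psi_{j-1}\le2\psi_j$.

First apply Lemma A.3(b) with $\hat d=d$ and $\Gamma=32\gamma$. We have $w_k/V_k\le1\le4K\pi_j(k\mid x)$ and $w_k^2\le\Lambda$. Lemma A.1 and the infimum over $\gamma$ then give $y_j\le CK$ in every epoch.

Now suppose that $n_{j-1}$ meets the condition of Lemma A.2. On $\Omega_{j-1}$ the estimated weights are within a factor of two of the true ones. Comparison with an integral gives
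$$\sum_k\frac{\hat w_k}{\hat V_k}\le1+\log\frac{\sum_k\hat w_k}{\min_k\hat w_k}\le L+2 .$$
So $\pi_j(k\mid x)\ge w_k/(CLV_k)$ and $\pi_j(k\mid x)\ge w_k^2/(C\Lambda)$.

Apply Lemma A.3(b) with the gaps of epoch $j-1$, the errors of epoch $j$, and $\Gamma=32\lambda\gamma$ for a number $\lambda\ge1$. On $\Omega_{j-1}$,
$$\Phi_j\le C(\lambda\gamma L+\Lambda)I_j+\lambda^{-1}\bigl(\gamma\,\mathbb E\delta_\gamma^2+\mathbb E_X\xi_{j-1}\bigr).$$
Take expectations, using Lemmas A.1 and A.2 and the bound $\Phi_j\le2\Lambda$ off $\Omega_{j-1}$. Then take the infimum over $\gamma$. This gives $y_j\le C\lambda+Cy_{j-1}/\lambda$.

With $\lambda=\max(1,\sqrt{y_{j-1}})$ we obtain $y_j\le C_0\max(1,\sqrt{y_{j-1}})$ for some $C_0\ge1$. Hence $\bar y_j=\max(1,y_j/C_0^2)$ satisfies $\bar y_j\le\sqrt{\bar y_{j-1}}$. After $\lceil\log_2L\rceil$ such steps, $\bar y_j\le(CK)^{1/L}\le C$, because $L\ge1+\log K$.

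If round $T$ lies in epoch $j+1$, then $T/8\le n_j\le T$. The condition on $T$ makes Lemma A.2 applicable in epochs $j-\lceil\log_2L\rceil,\dots,j$. By Proposition 3.1, (A1) and Lemma A.2,
$$\mathrm{Exc}_T=\mathbb E\,\mathcal E(\widehat{\mathcal C}_T)\le C\psi_j+6\Lambda/n_j .$$
This is the claimed bound. ∎

### A.3 Proof of Theorem 3.3

Put $\varepsilon=D/T$. We first build a hypercube of posteriors that keeps the priors fixed and barely moves the thresholds.

**The construction.** For each $k$, take a scale $\delta_k\in(0,c\zeta\theta_k]$ and a set $B_k\subseteq\{d_k\le\delta_k\}$, possibly empty. Let $B=\bigcup_kB_k$. Call $k$ a *leader* at $x$ if $x\in B_k$, and give it an amplitude $a_k\in[16\kappa\delta_k\theta_k,\,32\kappa\delta_k\theta_k]$. At each $x\in B$ one of two modes is used, with $\mathbf e_k$ denoting the standard basis vectors.

- *Single mode.* There is one leader $k$, and its direction is $v_k(x)=\mathbf e_k-\eta(x)$.
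- *Paired mode.* Each leader $k$ has its own follower $k'$. The follower is not a leader, and it satisfies $d_{k'}(x)\le\delta_k$ and $\theta_{k'}\ge\theta_k/2$. The direction is $v_k(x)=\mathbf e_k-\mathbf e_{k'}$.

Let $G=\sum_kw_k\delta_k\mathbb P(B_k)$, and fix $\mu\in(0,c]$. For each $k$ with $\mathbb P(B_k)>0$, pack $[0,\mu)$ with as many disjoint cells of length $\mu G/(Dw_k\delta_k\mathbb P(B_k))$ as will fit. The total number $N$ of cells, over all labels, satisfies $D/2\le D-K\le N\le D$.

Give each cell a sign. Let $\sigma_k(z)$ equal that sign on the first half of a cell of label $k$, its negative on the second half, and zero outside these cells. Define
$$\eta'(x,z)=\eta(x)+\sum_{k:\,x\in B_k}\sigma_k(z)\,a_k\,v_k(x).$$
For small $c$ this is a probability vector. Its average over $z$ is $\eta(x)$, so the priors are unchanged.

With $C_1=128\kappa$, we require the following for every label $i$ and every choice of signs.

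- **(i)** $|g'_i-g_i|\le C_1\delta_i+d_i/4$ everywhere.
- **(ii)** On $\{d_i\le8C_1\delta_i\}$, $\eta'_i$ is the image of $\eta_i$ under one of at most seven fixed affine maps with slopes in $[3/4,5/4]$.

Define the information rate $\mathcal J$ as follows. For an arbitrary bandit policy, $\mathcal J=\mathbb P(B)\max_{k:B_k\ne\emptyset}\delta_k^2$. For the three kinds of feedback in Theorem 3.4, where only single mode will be used, $\mathcal J=\sum_kq_k\delta_k^2\mathbb P(B_k)$.

**Lemma A.4.** Let $P$ be strongly regular and $D\ge2K$. Assume (i), (ii) and $\mu\mathcal J\le c\varepsilon$. Put $m_i=\mathbb P(X\in B,\ d_i\le8C_1\delta_i)$.

(a) Each of the $2^N$ laws is a neighbor of $P$, and $|\theta'_i-\theta_i|\le\min(\delta_i,\,C\mu m_i/\rho_i)$.

(b) Each of them satisfies $\omega_{P'}(\varepsilon)\le8\omega(\varepsilon)+C\mu\sum_iw_i\delta_im_i$.

(c) A learner that is valid under all of them has $\mathrm{Exc}_T\ge3\mu G/16$ under one of them.

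*Proof.* (a) Let $J$ be an interval contained in $[\theta_i-2\delta_i,\theta_i+2\delta_i]$. By (i), $g'_i\in J$ implies $d_i\le8C_1\delta_i$. By (ii), $g_i$ then lies in one of seven intervals of length at most $C|J|$ inside the regularity window. Therefore
$$\mathbb P(Z<\mu,\ g'_i\in J)\le C\mu\rho_i|J| .$$

For $|u-\theta_i|\le\delta_i$, let $F(u)=\mathbb E[\eta_i\mathbf 1\{g_i<u\}]$, and let $\widetilde F(u)$ be the same quantity for $\eta'$. Averaging over $Z$ gives $\mathbb E[(\eta'_i-\eta_i)\mathbf 1\{g_i<u\}]=0$. So $\widetilde F(u)-F(u)$ comes only from points where $u$ lies between $g_i$ and $g'_i$. By (i), these points have $Z<\mu$, $X\in B$ and $d_i\le8C_1\delta_i$. Hence
$$|\widetilde F(u)-F(u)|\le2\tau_i\mu m_i,\qquad |F(u)-\alpha_ip_i|\ge\frac{\tau_i\rho_i|u-\theta_i|}{2\kappa}.$$
Since $m_i\le C\rho_i\delta_i$ and $\mu$ is small, the bound on $|\theta'_i-\theta_i|$ follows.

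It remains to check regularity. Let $J$ have endpoint $\theta'_i$ and length at most $c\zeta\theta'_i$. The part $Z\ge\mu$ gives it mass between $(1-\mu)\rho_i|J|/\kappa$ and $\kappa\rho_i|J|$. The part $Z<\mu$ gives it mass at most $C\mu\rho_i|J|$. We showed this above for $|J|\le\delta_i$. For $|J|>\delta_i$ it holds because, by (i), $g'_i\in J$ forces $d_i\le4C_1|J|$. For small $c$ we also have $\tau'_i\le1-1/(2\kappa)$, so $P'$ is a neighbor.

(b) Use Lemma A.3(a) with $\hat d=d'$ and the set $\{i:d'_i\le\delta'_{8\gamma}\}$. In the weights of $P$, this set has total weight $V\ge4\gamma\delta'_{8\gamma}$. The lemma gives $8\gamma(\delta'_{8\gamma})^2\le2\gamma\delta_\gamma^2+4\xi$. Hence $\omega_{P'}(\varepsilon)\le8\omega(\varepsilon)+4\mathbb E\xi$.

On $\{Z<\mu,\ X\in B\}$, condition (i) shows that $r_i\ge d_i/2$ forces $d_i\le8C_1\delta_i$ and $r_i\le C\delta_i$. Elsewhere $r_i\le|\theta'_i-\theta_i|$. By (a),
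$$\mathbb E\xi\le C\sum_iw_i\bigl(\mu\delta_im_i+\rho_i|\theta'_i-\theta_i|^2\bigr)\le C\mu\sum_iw_i\delta_im_i .$$

(c) *Loss.* Suppose $x\in B_k$ and $z$ lies in a cell of label $k$. Then $\eta_k$ moves by at least $a_k/(2\kappa)\ge8\delta_k\theta_k$. Both $|\eta_k-\tau_k|$ and $|\tau'_k-\tau_k|$ are at most $3\delta_k\theta_k$. So $\sigma_k(z)$ decides whether $k$ belongs to the oracle set, and $|\eta'_k/\tau'_k-1|\ge w_k\delta_k$.

Flipping the sign of the cell reverses the oracle decision on the product of $B_k$ and the cell. For any rule, the contributions of this label and region to $\mathcal E$ under the two signs therefore sum to at least $\mu G/D$.

*Information.* Flip one sign of label $k$, and consider an instance in the corresponding region. We use $\mathrm{KL}(\mathrm{Ber}(u)\|\mathrm{Ber}(v))\le(u-v)^2/(v(1-v))$.

- Pulling $k$ or its follower gives divergence at most $C\delta_k^2$.
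- In paired mode, any other pull gives zero.
- In single mode, pulling $i\ne k$ gives at most $Ca_k^2\eta_i/(1-\eta'_i)$. This is at most $C\delta_k^2\eta_i$, because $1-\eta'_i\ge\eta'_k\ge\tau_k/2$. It is at most $C\tau_k\delta_k^2\eta_i$ if $\eta_i\le1-1/\kappa$.
- In single mode, the full label gives at most $C\delta_k^2$, by the $\chi^2$ bound.

The outcome of one pull depends on at most one sign. In every case, therefore, the one-round divergences summed over all $N$ flips have mean at most $C\mu\mathcal J$.

By the chain rule, the divergence between transcripts, averaged over sign patterns and flips, is at most $CT\mu\mathcal J/N\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. The average of $\mathbb E\mathcal E$ over sign patterns is thus at least
$$N\cdot\frac{\mu G}{2D}\cdot\frac34\ge\frac{3\mu G}{16}.$$
Identity (A1) converts this into the bound on the excess size. ∎

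*Proof of the theorem.* Let $c_1$ be a small constant, and put $\gamma_0=8\Lambda/(c_1\zeta)$. We first show that $\omega(\varepsilon)\ge\gamma_0\varepsilon$, which implies the first claim.

If $d_k\le w_k/\gamma$, then $d_k\le\delta_\gamma$. Hence $\gamma^2\delta_\gamma^2\ge\sum_kw_k^2\mathbf 1\{d_k\le w_k/\gamma\}$. Since $w_k/\gamma_0\le\zeta\theta_k$, regularity gives $\gamma_0\mathbb E\delta_{\gamma_0}^2\ge H/(\kappa\gamma_0^2)$. By Hölder's inequality,
$$H\ge sp_{\min}\sum_k\tau_k^{-3}\ge sp_{\min}\Lambda^3/K^2 .$$
The condition on $T$ now gives $\gamma_0\mathbb E\delta_{\gamma_0}^2\ge\gamma_0\varepsilon$. The quantity $\gamma\delta_\gamma^2=\delta_\gamma W(x,\delta_\gamma)$ is nonincreasing in $\gamma$. So the expression in (1) is at least $\gamma_0\varepsilon$ both for $\gamma\le\gamma_0$ and for $\gamma\ge\gamma_0$.

*Choosing a scale.* Set $\gamma=\omega(\varepsilon)/(2\varepsilon)\ge\gamma_0/2$. By (1), $\mathbb E\delta_\gamma^2\ge\varepsilon$. The nonzero values of $\delta_\gamma$ lie between $\min_kw_k/\gamma$ and $\sum_kw_k/\gamma$, a range covered by at most $2L$ dyadic intervals. So for some $\delta$, the set $B^\circ=\{\delta/2<\delta_\gamma\le\delta\}$ satisfies
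$$\delta^2\,\mathbb P(B^\circ)\ge\varepsilon/(2L).$$
On $B^\circ$ we have $W(x,\delta)\ge\gamma\delta/2$, and $W(x,u)\le\gamma u$ for all $u\ge\delta$.

*Choosing labels.* The labels with $\delta>c_1\zeta\theta_k$ have total weight at most $\delta\Lambda/(c_1\zeta)\le\gamma\delta/4$. Discard them, and divide the others into at most $2L$ groups of the form $\theta_k\in(\bar\theta/2,\bar\theta]$ with $\bar\theta\le1$. Some group $\mathcal K$ satisfies
$$\sum_{k\in\mathcal K}w_k\,\mathbb P(B^\circ,\ d_k\le\delta)\ge\frac{\gamma\delta\,\mathbb P(B^\circ)}{8L}.$$

At $x\in B^\circ$, consider the labels of $\mathcal K$ with $d_k(x)\le\delta$. If there is exactly one, use single mode. If there are more, pair them in index order as leaders and followers, leaving out at most one. The leaders carry at least one sixth of their total weight.

Use the common amplitude $a=16\kappa\delta\bar\theta$. Put $\delta_i=\delta$ for $i\in\mathcal K$ and $\delta_i=a\theta_i$ otherwise. For small $c_1$ these scales are admissible and $a\le1/4$.

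Leaders and followers move by at most $C_1\delta$ on the square-root scale. Any other label moves by at most $ag_i\le a\theta_i+ad_i$. This proves (i). The possible images of $\eta_i$ are $\eta_i$, $\eta_i\pm a$, $\eta_i\pm a(1-\eta_i)$ and $(1\pm a)\eta_i$, which proves (ii).

*Conclusion.* We have $G\ge\gamma\delta^2\mathbb P(B^\circ)/(48L)$ and $\mathcal J\le\delta^2\mathbb P(B^\circ)$. Choose
$$\mu=\frac{c\,\varepsilon}{2L\delta^2\,\mathbb P(B^\circ)}\le c .$$
Lemma A.4(c) gives $\mathrm{Exc}_T\ge c\gamma\varepsilon/L^2$, which is part 2 because $\gamma\varepsilon=\omega(\varepsilon)/2$.

For part 1, all $\delta_i\le C\delta$, so
$$\mu\sum_iw_i\delta_im_i\le C\mu\delta\,\mathbb E\bigl[\mathbf 1_{B^\circ}W(X,C\delta)\bigr]\le C\mu\gamma\delta^2\,\mathbb P(B^\circ)\le C\omega(\varepsilon).$$
Lemma A.4(b) now bounds $\omega_{P'}$. The total variation distance is at most $\mu a\sum_k\mathbb P(B_k)\le C\mu G$, and the last display bounds this as well. ∎

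### A.4 Proof of Theorem 3.4

*Part 1.* Let $n=n_j$, $\delta=n^{-1/3}$ and $\Gamma=(Hn/D)^{1/3}$. In this proof, $\mathcal O(\cdot)$ and $o(\cdot)$ may depend on $P$, $D$ and $\nu$. With $\pi_k=\pi_j(k\mid x)$, maximizing a quadratic gives
$$w_kh_k\mathbf 1\{h_k\ge d_k/4\}\le\Gamma\pi_kh_k^2+\frac{w_k^2}{4\Gamma\pi_k}\mathbf 1\Bigl\{d_k\le\frac{4w_k}{\Gamma\pi_k}\Bigr\}.\tag{A4}$$
The first terms on the right have total mean at most $4\Gamma D/n$.

Since $\pi_k\ge\nu/K$, the second terms have mean $\mathcal O(\delta^2)$, and the quadratic part of $\Phi_j$ has mean $\mathcal O(1/n)$. Thus $\mathbb E\Phi_j=\mathcal O(\delta^2)$. The same holds in epoch $j-1$, so Lemma A.2 gives $\mathbb E[\xi_{j-1}\mathbf 1_{\Omega_{j-1}}]=\mathcal O(\delta^2)$.

We now bound the second terms of (A4) more carefully. Where $\pi_k\ge1/4$, their total mean is at most $CH/\Gamma^2$. The remaining part is
$$\mathcal O(\delta)\sum_k\mathbb P(d_k\le M\delta,\ \pi_k<1/4)$$
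for a fixed $M$. We claim that each of these probabilities is $o(\delta)$.

Fix $Q\ge M$, and work on $\Omega_{j-1}$ with the estimated gaps of epoch $j-1$. Suppose that $d_k\le M\delta$ and $\pi_k<1/4$.

- If $r_k\ge Q\delta$, then $\xi_{j-1}\ge Q\delta$.
- Otherwise $\hat d_k<2Q\delta\le\nu$ for large $n$. The borderline property then yields a label $i\ne k$ with $\hat d_i<2Q\delta$. Either $d_i\le4Q\delta$, or $r_i\ge d_i/2$ and again $\xi_{j-1}\ge Q\delta$.

By Markov's inequality, separation and $\mathbb P(\Omega_{j-1}^c)=\mathcal O(1/n)$, the probability is at most $\mathcal O(\delta)/Q+o(\delta)$. The first constant does not depend on $Q$, and $Q$ is arbitrary, so the claim follows.

Hence $\mathbb E\Phi_j\le CH^{1/3}(D/n)^{2/3}+o(\delta^2)$. Lemma A.2, Proposition 3.1, (A1) and $n\ge T/8$ give the result at $P$.

Along neighbors at distance $\mathcal O(T^{-1/3})$, the regularity constants are uniform and the gaps differ from those of $P$ by $\mathcal O(\delta)$. All the estimates above, including the use of separation, therefore hold uniformly along the sequence.

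*Part 2.* Put $\varepsilon=D/T$ and
$$H_q=\sum_k\frac{\rho_kw_k^3}{q_k^2},\qquad \gamma=(H_q/\varepsilon)^{1/3},\qquad \delta_k=\frac{w_k}{\gamma q_k},\qquad a_k=16\kappa\delta_k\theta_k .$$
Choose a fixed $M$ such that $M\varepsilon^{1/3}>\max_k\max(8C_1\delta_k,4a_k)$. Let
$$B_k=\{d_k\le\delta_k\}\cap\{d_i>M\varepsilon^{1/3}\text{ for all }i\ne k\}.$$
These sets are disjoint, and we use single mode on each of them.

On $B_k$, a label $i\ne k$ has $d_i>8C_1\delta_i$ and moves by at most $a_k\le d_i/4$. So (i) and (ii) hold. By separation, $\rho_k\delta_k/\kappa\le\mathbb P(B_k)\le2\kappa\rho_k\delta_k$ for large $T$. Hence
$$G\ge\frac{H_q}{\kappa\gamma^2}=\frac{(H_q\varepsilon^2)^{1/3}}\kappa,\qquad \mathcal J\le\frac{2\kappa H_q}{\gamma^3}=2\kappa\varepsilon .$$
Apply Lemma A.4 with $\mu$ a small constant. Part (c) gives the lower bound. The neighbors are at distance $\mathcal O(\max_k\delta_k)=\mathcal O(T^{-1/3})$. ∎

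### A.5 Proofs of the Corollaries

*Proof of Corollary 3.5.* Draw the levels independently and uniformly. The $\theta_k$ are then independent, and $\theta_k$ has the law of $g_k(X)$ given $Y=k$. If $\varphi_k$ is the density of $g_k(X)$ on $(0,1)$, this law has density $u^2\varphi_k(u)/p_k$. So $\varphi_k(\theta_k)>0$ almost surely. Continuity gives strong regularity with $\rho_k=\varphi_k(\theta_k)$, the stated $\kappa$, and some $\zeta>0$.

For a finite Borel measure on $\mathbb R^2$, the ball of radius $\delta$ around Lebesgue-almost every point has measure $\mathcal O(\delta^2)$ as $\delta\to0$ (Rudin, 1987, Chapter 7). Apply this to the law of $(g_i(X),g_k(X))$. The pair $(\theta_i,\theta_k)$ has a Lebesgue density, so almost surely $\mathbb P(d_i\le\delta,\ d_k\le\delta)=\mathcal O(\delta^2)$. ∎

*Proof of Corollary 3.6.* The rule is $\nu$-borderline, so Proposition 3.1 and Theorem 3.4 apply. By Lemma A.1 and (A3), $f(X)\to\eta(X)$ and $\hat d_k(X)\to d_k(X)$ in probability.

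The long-run fraction of rounds that do not use the greedy branch is therefore at most $2\nu+\mathbb P(\min_kd_k\le2\nu)$, which is $\mathcal O(\nu)$ by regularity. On the greedy branch, the success probability is at least $\max_k\eta_k-2\max_k|f_k-\eta_k|$. The last term tends to zero in mean. ∎
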